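# Event-Triggered State Estimation at Vanishing Transmission Rate: The Exact Accuracy Limit for Bounded Plants with Multiple Noisy Sensor Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear continuous-time plants that evolve in a compact set and are observed by several noisy sensor nodes over a delay-free network. Two requirements are imposed on a deterministic estimation scheme. Its average transmission rate must tend to zero when there is no process disturbance and the noise stays within a given tolerance, with some margin. Its estimate must recover from past disturbances and outliers uniformly in time. We derive exact formulas for the best worst-case accuracy under these requirements, for nodes with and without receivers. The lower bounds allow arbitrary triggers, memory and packet contents. They are approached by schemes that send finite windows of raw samples and have a positive minimum inter-event time. The optimal error tends to zero with the noise bound and tolerance if and only if past outputs determine the state on the maximal invariant set and the plant has zero topological entropy. For zero-entropy plants with the tolerance equal to the noise bound, a vanishing rate costs at most a doubling of the error with receivers, and at most a doubling of the noise bound without them. Both factors are sharp, and receivers can improve the accuracy by an arbitrarily large factor.

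## I. Introduction

Event-triggered estimation is meant to let a sensor network stay quiet while a plant behaves as modeled, and still react promptly when it does not. Measurement noise works against this goal, because a node cannot always tell noise from a change in the plant. It can even destroy the separation between events [1].

Scheres, Chong, Postoyan and Heemels [2] designed event-triggered observers for nonlinear plants with multiple noisy nodes, each equipped with a receiver and a copy of the observer. Their estimation error is input-to-state stable (ISS), but under persistent noise their simulations show inter-event times close to the enforced minimum. A constant offset in the trigger, called space-regularization [3], gives longer inter-event times and only input-to-state practical stability (ISpS). Other designs use shared linear estimators [4], scalar filters in transmit-only nodes [5], or moving horizon estimation [6].

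These works give sufficient conditions for particular schemes. They leave open how much accuracy must be given up to stop noise from causing a persistent stream of packets, for which plants this can be done, and whether the receivers are needed.

We answer these questions for plants evolving in a compact set. We require a vanishing transmission rate under tolerated noise, together with an ISpS bound that can be restarted at any time. Theorem 8 gives the infimal offset in this bound over all deterministic schemes, with and without receivers. No observer, Lyapunov function or detectability property is assumed.

To describe the consequences, let $d_*(\bar w)$ be the best accuracy under continuous communication and noise bound $\bar w$, and let the tolerance equal $\bar w$.

- If the plant has zero topological entropy, the limit is at most $2d_*(\bar w)$ with receivers and at most $d_*(2\bar w)$ without. Both bounds can hold with equality, and the ratio of the two limits can be arbitrarily large.
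- If the entropy is positive, an error floor remains however small the noise is.
- Unless the maximal invariant set is finite, the offset is positive even when the actual noise is zero. Within our requirements, the loss of ISS that comes with space-regularization in [2] cannot be avoided.

Exact trade-offs between error and transmission rate are known for scalar stochastic sources [7]. For nonlinear plants, entropy notions characterize the bit rate needed by an encoder that has access to the state [8], [9]. Our zero-entropy criterion is in the spirit of those results, but they do not give the accuracy attainable by several noisy nodes. Their counting arguments also do not apply here, since one packet or transmission time can carry unlimited information.

We borrow the radius of information from set-membership estimation [10], the use of silence as information [11], the halving algorithm [12], and the rectangle property of communication protocols [13]. Entropy tuples and their relation to the Pinsker algebra come from ergodic theory [14]–[17]. The contribution is the exact accuracy limit obtained from these tools. The matching schemes establish achievability, and we make no claim about their computational cost.

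## II. Preliminaries

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$ and $|\cdot|$ for the Euclidean norm. For a function $a$ defined on $(-\infty,0]$, let $\|a\|:=\sup_{s\le0}|a(s)|$. A set $I\subset\mathbb N$ has density zero if $\#(I\cap[0,T])/T\to0$.

For a bounded set $Z\subset\mathbb R^n$, $\operatorname{rad}Z$ is the radius of the smallest closed ball containing $Z$, with $\operatorname{rad}\emptyset:=0$. The center of this ball, called the center of $Z$, lies in the closed convex hull of $Z$. The radius and center of a finite tuple depend continuously on its points. By Helly's theorem,

$$\operatorname{rad}Z=\sup_{x_0,\dots,x_n\in Z}\operatorname{rad}\{x_0,\dots,x_n\}.\tag{1}$$

### B. Entropy sets

Let $\varphi_1$ be a homeomorphism of a compact set $M\subset\mathbb R^n$, with iterates $\varphi_k$. Let $\mathcal U$ be a finite family of relatively open subsets of $M$.

If $\mathcal U$ covers $M$, let $c(\mathcal U,\ell)$ be the least size of a set of words $(U_0,\dots,U_{\ell-1})\in\mathcal U^\ell$ such that every $u\in M$ has a word with $\varphi_k(u)\in U_k$ for all $k<\ell$. Set $\operatorname{ent}\mathcal U:=\lim_{\ell\to\infty}\ell^{-1}\log c(\mathcal U,\ell)$. If $\mathcal U$ does not cover $M$, set $\operatorname{ent}\mathcal U:=\infty$.

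This quantity does not decrease when the sets shrink, and it is subadditive under common refinement. Its supremum over open covers is the topological entropy [18]. Let $V_\rho(b):=\{u\in M:|u-b|\le\rho\}$.

**Definition 1.** A finite non-empty set $B\subset M$ is an *entropy set* if
$$\operatorname{ent}\{M\setminus V_\rho(b):b\in B\}>0\quad\text{for all }\rho>0.$$

Every singleton is an entropy set. The other entropy sets correspond to the entropy pairs and tuples of [14], [17]. We use two known results.

**Proposition 2.**

1. (Local variational principle [15].) For every finite open cover $\mathcal U$ of $M$, there is an invariant Borel probability measure under which every finite Borel partition finer than $\mathcal U$ has entropy rate at least $\operatorname{ent}\mathcal U$.
2. (See [19, Ch. 18].) Let $\mu$ be an invariant probability measure and $\alpha$ a finite Borel partition, with $\alpha(u)$ the cell of $u$. Let $\mathcal F_G$ be generated by the maps $u\mapsto\alpha(\varphi_k(u))$, $k\le-G$. Every finite partition measurable with respect to $\bigcap_{G\ge0}\mathcal F_G$ has entropy rate zero under $\mu$.

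The next statement follows by the compactness argument of [14].

**Proposition 3.** Fix $r\ge1$, and let $\mathcal E_r\subset M^r$ consist of the tuples whose entries form an entropy set. Then $\mathcal E_r$ is closed. For every $\kappa>0$, there is a finite open cover $\mathcal U$ with $\operatorname{ent}\mathcal U=0$ such that every tuple in $U^r$, $U\in\mathcal U$, is entrywise within $\kappa$ of a tuple in $\mathcal E_r$.

*Proof.* Let $b$ be a limit of tuples in $\mathcal E_r$, and let $\rho>0$. For $b'\in\mathcal E_r$ close to $b$, we have $M\setminus V_\rho(b_j)\subset M\setminus V_{\rho/2}(b'_j)$ for all $j$. Monotonicity gives $b\in\mathcal E_r$.

Let $D$ be the compact set of tuples at distance at least $\kappa$ from $\mathcal E_r$, in the metric $\max_j|b_j-b'_j|$. For each $b\in D$, there is $\rho>0$ such that $\{M\setminus V_\rho(b_j)\}_j$ is a cover of entropy zero. Finitely many of the corresponding boxes $\prod_jV_\rho(b_j)$ cover $D$.

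Let $\mathcal U$ be the common refinement of these finitely many covers, or $\{M\}$ if $D=\emptyset$. Then $\operatorname{ent}\mathcal U=0$. Each $U\in\mathcal U$ misses one factor of each selected box, so $U^r\cap D=\emptyset$. ∎

## III. Problem formulation

As in [2], the plant is

$$\dot x=f_p(x,v),\qquad \tilde y_i=h_i(x)+w_i,\qquad i\in\mathcal N:=\{1,\dots,N\},\tag{2}$$

with $x\in\mathbb R^n$ and $\tilde y_i\in\mathbb R^{m_i}$. The map $f_p$ is locally Lipschitz and the maps $h_i$ are continuous. The disturbance $v$ is measurable, with values in a compact set $\mathbb V$ containing $0$. The noises $w_i$ are locally bounded Borel functions, defined at every time. We call $\tilde y=(\tilde y_1,\dots,\tilde y_N)$ the *data*.

**Assumption 1.** A non-empty compact set $X\subset\mathbb R^n$ is forward invariant for $v=0$. Only solutions that remain in $X$ are considered.

Let $\varphi_t$ be the flow for $v=0$. Put $X_q:=\varphi_q(X)$ and $\Lambda:=\bigcap_{q\ge0}X_q$, which is the maximal invariant set in $X$. For $x\in X_q$, the nominal output
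$$y_i^x(s):=h_i(\varphi_s(x))$$
is defined for $s\ge-q$ and is continuous in $(x,s)$. For $x\in\Lambda$, it is defined for all $s$.

Let $M$ be the closure of the union of the supports of all $\varphi_1$-invariant probability measures on $X$. It is a non-empty compact subset of $\Lambda$. Since the flow maps invariant measures to invariant measures, $\varphi_s(M)=M$ for all $s$. Entropy sets will always refer to $\varphi_1$ on $M$. By the variational principle [18], the topological entropies of $\varphi_1$ on $X$ and on $M$ agree. We call this number the entropy of the plant.

A *scheme* assigns to all data a set of packets, each a triple (time, sender, content), with finitely many packets in bounded time. Contents are arbitrary. The *record* $\mathsf m_t$ consists of the packets sent in $[0,t]$, and $J(t)$ is their number. The remote estimate $\chi(t)$ is a function of $t$ and $\mathsf m_t$, and $e:=\chi-x$. We distinguish two classes.

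- **Class rx (nodes with receivers).** If data $\tilde y^1,\dots,\tilde y^N$ produce the same record $\mathsf m_t$, and $\tilde y_i=\tilde y^i_i$ on $[0,t]$ for each $i$, then $\tilde y$ also produces $\mathsf m_t$.
- **Class tx (transmit-only nodes).** The packets of node $i$ in $[0,t]$ are determined by $\tilde y_i$ on $[0,t]$.

The first condition is the rectangle property. It holds when each node acts deterministically on its own measurements and the broadcasts it has heard, as in [2]. It implies causality, and class tx is contained in class rx.

**Definition 4.** Given $\bar w\in\mathbb R^N_{\ge0}$, let
$$\nu(t):=|v(t)|+\max_i\max\{|w_i(t)|-\bar w_i,0\}.$$
A scheme has *accuracy $d$ at noise level $\bar w$* if there are $\gamma\in\mathcal K$ and a non-increasing function $\beta$ tending to zero such that, for all solutions and all $t\ge t'\ge0$,

$$|e(t)|\le\beta(t-t')+\gamma\Big(\sup_{[t',t]}\nu\Big)+d.\tag{3}$$

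**Definition 5.** A scheme is *asymptotically silent with tolerance* $\theta\in\mathbb R^N_{\ge0}$ if there is a margin $\kappa>0$ such that $J(T)/T\to0$ for every solution with $v=0$ and $|w_i(t)|\le\theta_i+\kappa$ for all $i$ and $t$.

The problem is to find, in each class, the infimal accuracy of an asymptotically silent scheme.

**Remark 1.** The free starting time $t'$ in (3) is essential. It requires recovery from disturbances and outliers at a speed that does not depend on when they occur. A time-invariant ISpS estimate gives such a bound for inputs of any fixed size, since it can be restarted from a bounded error state. Our lower bounds use (3) only for $v=0$ and noise of a fixed size. A predetermined schedule with vanishing rate has arbitrarily long gaps, so its accuracy is at least $\operatorname{rad}\Lambda$. Event-triggering is therefore needed to do better than a constant estimate.

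## IV. Proposed solution structure

The schemes depend on an integer $q\ge1$. Set
$$\kappa:=1/q,\qquad \tau:=2^{-q},\qquad S:=\{0,-\tau,\dots,-q\},\qquad t_k:=q+k\tau.$$
Take $\mathcal U$ from Proposition 3, with this $\kappa$ and $r=N(n+1)$.

Let $\mathcal W_\ell\subset\mathcal U^\ell$ be a smallest set of words such that every $u\in M$ has a word with $\varphi_{j\tau}(u)\in U_j$ for all $j<\ell$. Grouping the indices modulo $1/\tau$ gives $\#\mathcal W_\ell\le c(\mathcal U,\lceil\ell\tau\rceil)^{1/\tau}$. Hence

$$\log\#\mathcal W_\ell=o(\ell).\tag{4}$$

In place of a holding function we use a *predictor*. At each step $k$ it proposes a set $U\in\mathcal U$ and then learns whether an alarm was raised. It operates in *cycles*, each divided into *epochs* of $1,2,4,\dots$ steps.

1. An epoch of length $\ell$ starts with the list $\mathcal W_\ell$.
2. At position $j$ of the epoch, the predictor proposes the most frequent $j$-th letter in the list. Ties are broken in a fixed order.
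3. After an alarm, all words with that letter in position $j$ are deleted.
4. If the list becomes empty, the cycle ends. A new cycle starts at the next step.

Node $i$ *accepts* a proposal $U$ at step $k$ if

$$\exists u\in U:\quad|\tilde y_i(t_k+s)-y_i^u(s)|\le\theta_i+2\kappa\quad\text{for all }s\in S.\tag{5}$$

A packet of node $i$ contains the samples $(\tilde y_i(t_k+s))_{s\in S}$.

In the **tx scheme**, each node has its own predictor. It raises an alarm and transmits when it rejects the proposal.

In the **rx scheme**, all nodes run copies of one predictor. A rejecting node transmits, which is an alarm for every copy. All remaining nodes then transmit at the same step.

In both cases the remote observer reproduces the proposals from the record. All copies use a common clock and start identically. Each node sends at most one packet per step, so $\tau$ is a minimum inter-event time.

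At step $k$, the observer forms the set $\hat Z_k$ of all $x\in X_q$ that satisfy the following conditions. For each node $i$ that transmitted,

$$|y_i^x(s)-\tilde y_i(t_k+s)|\le\bar w_i+\kappa\quad\text{for all }s\in S.\tag{6}$$

For each silent node $i$, with proposal $U$,

$$\exists u\in U:\quad|y_i^x(s)-y_i^u(s)|\le\theta_i+\bar w_i+3\kappa\quad\text{for all }s\in S.\tag{7}$$

On $[t_k,t_{k+1})$, the estimate $\chi$ is the center of $\hat Z_k$. If this set is empty, or if $t<t_0$, the estimate is a fixed point of $X$.

**Proposition 6.** The first $\ell$ steps of a cycle contain $o(\ell)$ alarms, uniformly over all data.

*Proof.* Each alarm deletes at least a fraction $1/\#\mathcal U$ of the list. An epoch of length $2^j$ therefore contains at most $1+\#\mathcal U\,\log\#\mathcal W_{2^j}$ alarms, which is $o(2^j)$ by (4). The first $\ell$ steps meet only epochs with $2^j\le\ell$. Summing over these epochs proves the claim. ∎

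## V. Ambiguity sets

We next describe the states that the remote observer cannot rule out. For a continuous signal $a:(-\infty,0]\to\mathbb R^{m_i}$ and an entropy set $B$, define

$$\begin{aligned}
F_i(a)&:=\{x\in\Lambda:\|y_i^x-a\|\le\bar w_i\},\\
K_i(B)&:=\{x\in\Lambda:\|y_i^x-y_i^b\|\le\theta_i+\bar w_i\text{ for some }b\in B\}.
\end{aligned}$$

The set $F_i(a)$ is the ambiguity left when node $i$ reports its measurements. The set $K_i(B)$ will turn out to be the ambiguity left by its silence. Define

$$d_*(\bar w):=\sup_{a_1,\dots,a_N}\operatorname{rad}\bigcap_iF_i(a_i),\tag{8}$$

$$d_{\rm rx}(\theta,\bar w):=\max\Big\{d_*(\bar w),\ \sup_B\operatorname{rad}\bigcap_iK_i(B)\Big\},\tag{9}$$

$$d_{\rm tx}(\theta,\bar w):=\sup_{Z_1,\dots,Z_N}\operatorname{rad}\bigcap_iZ_i.\tag{10}$$

In (9), $B$ ranges over the entropy sets. In (10), each $Z_i$ independently ranges over all sets $F_i(a)$ and $K_i(B)$. Thus $d_*\le d_{\rm rx}\le d_{\rm tx}$.

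The number $d_*$ is the radius of information. It is the infimal accuracy under continuous communication, as parts b) and c) of the appendix show when every node transmits at every step.

## VI. Design and analysis

The lower bounds rest on the following property of silent schemes.

**Proposition 7.** Suppose Assumption 1 holds, and let a scheme of class rx be asymptotically silent with tolerance $\theta$. Let $B$ be an entropy set and $L\ge1$ an integer. Let $p^j=(p_1^j,\dots,p_N^j)$ be finitely many continuous signals on $[-L,0]$, each with a point $b_j\in B$ such that
$$|p_i^j(s)-y_i^{b_j}(s)|\le\theta_i\quad\text{for all }i\in\mathcal N,\ s\in[-L,0].$$
Then, for all integers $t\ge L$ outside a set of density zero, there are data $\tilde y^j$ that all produce the same record $\mathsf m_t$ and satisfy $\tilde y^j(t+s)=p^j(s)$ for $s\in(-L,0]$.

Our main result follows. It is proved in the appendix, together with Proposition 7.

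**Theorem 8.** Consider (2) under Assumption 1. Let $\theta,\bar w\in\mathbb R^N_{\ge0}$ and $\mathrm a\in\{\mathrm{rx},\mathrm{tx}\}$.

1. If a scheme of class $\mathrm a$ is asymptotically silent with tolerance $\theta$ and has accuracy $d$ at noise level $\bar w$, then $d\ge d_{\rm a}(\theta,\bar w)$.
2. Let $d>d_{\rm a}(\theta,\bar w)$. For all large $q$, the scheme of class $\mathrm a$ in Section IV has accuracy $d$ at noise level $\bar w$.
3. For every $q$, that scheme is asymptotically silent with tolerance $\theta$. Moreover, for each $\delta>0$ there are $\bar v,C>0$ such that all solutions satisfy
$$J(T)\le\delta T+C(1+Q(T))\quad\text{for all }T\ge0.\tag{11}$$
Here $Q(T)$ counts the integers $j\in[0,T]$ such that, somewhere in $[j,j+1]$, either $|v|>\bar v$ or $|w_i|>\theta_i+\kappa$ for some $i$.

By (11), small persistent disturbances and rare large perturbations cause only a small transmission rate.

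**Corollary 9.** Suppose Assumption 1 holds.

1. If the plant has zero entropy, the entropy sets are the singletons in $M$, and
$$d_{\rm rx}(\bar w,\bar w)\le2d_*(\bar w),\qquad d_{\rm tx}(\bar w,\bar w)\le d_*(2\bar w).\tag{12}$$
Neither factor $2$ can be reduced in general.
2. For either class, $d_{\rm a}(\bar w,\bar w)\to0$ as $\bar w\to0$ if and only if the plant has zero entropy and distinct points of $\Lambda$ have distinct past outputs $(y_1^x,\dots,y_N^x)|_{(-\infty,0]}$.

*Proof.* 1) If $B$ has two distinct points, the family in Definition 1 is an open cover for small $\rho$. Its entropy is zero, so $B$ is not an entropy set.

Let $\theta=\bar w$ and $x\in\bigcap_iK_i(\{b\})$. Both $x$ and $b$ lie in $\bigcap_iF_i((y_i^x+y_i^b)/2)$, so $|x-b|\le2d_*(\bar w)$. This gives the first bound. The second holds because every $Z_i$ in (10) is contained in a set $F_i$ for noise level $2\bar w$.

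For sharpness, take $\dot x=0$, $X=[-1,1]$, $N=1$, $h_1(x)=x$ and $0<\bar w\le1/2$. Then $d_*(\bar w)=\bar w$ and $d_{\rm rx}=d_{\rm tx}=2\bar w=d_*(2\bar w)$.

2\) If past outputs separate the points of $\Lambda$, compactness gives $d_*(\bar w)\to0$. Sufficiency then follows from (12). If $x\ne x'$ have the same past outputs, then $d_*\ge|x-x'|/2$ at every noise level.

Finally, suppose the entropy is positive. If all entropy sets were singletons, Proposition 3 with $r=2$ would give zero-entropy open covers of arbitrarily small diameter. This would force zero entropy [18, Ch. 7]. So some entropy set $B$ has at least two points. Since $B\subset\bigcap_iK_i(B)$, we get $d_{\rm a}\ge\operatorname{rad}B>0$ for all $\theta$ and $\bar w$. ∎

**Corollary 10.** Suppose Assumption 1 holds and $\Lambda$ is infinite. Then no asymptotically silent scheme of class rx satisfies (3) with $\bar w=0$ and $d=0$.

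*Proof.* Because of the margin, we may assume that all $\theta_i>0$. By Theorem 8, it suffices to find $b\in M$ and $z\in\Lambda\setminus\{b\}$ with $\|y_i^z-y_i^b\|\le\theta_i$ for all $i$.

If some $b\in M$ is not an equilibrium, take $z=\varphi_s(b)$ with $s>0$ small. If $M$ consists of infinitely many equilibria, take two that are close.

Otherwise, $M$ is a finite set of equilibria and there is $x\in\Lambda\setminus M$. The $\alpha$-limit set of $x$ carries an invariant measure, so $\varphi_{-s_j}(x)\to b\in M$ for some $s_j\to\infty$. Fix a small $\rho\in(0,|x-b|)$. Let $z_j$ be the first point at distance $\rho$ from $b$ on the forward orbit of $\varphi_{-s_j}(x)$. The time needed to reach $z_j$ tends to infinity, since $b$ is an equilibrium. A limit point $z$ of $(z_j)$ therefore has $|z-b|=\rho$, and its backward orbit stays within $\rho$ of $b$. For small $\rho$, this $z$ has the required property. ∎

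**Remark 2.** For zero-entropy plants, a simpler variant keeps the single-sample packets of [2]. In the tx scheme, take $S=\{0\}$ and any finite open cover on whose members each $h_i$ varies by at most $\kappa$. The proof of item 3 is unchanged. When node $i$ is silent, the remote side replaces $\tilde y_i(t_k)$ by $h_i(u)$ for a fixed $u$ in the proposed set. The resulting error is at most $\theta_i+3\kappa$. Any observer that is ISS under sampling with period $\tau$ can be driven by these values, and it keeps its own gains. We do not claim that this variant attains (9) or (10).

## VII. Case studies

### A. The coupled oscillators of [2]

With $\xi=(x_1,x_3,x_5)$ and $\zeta=(x_2,x_4,x_6)$, the example of [2] reads

$$\dot\xi=\Gamma\zeta,\quad\dot\zeta=-\Gamma^\top\xi,\quad y_1=\xi_1,\quad y_2=\xi_2,\qquad
\Gamma=\begin{bmatrix}2&0&1\\-1&2&0\\0&-1&2\end{bmatrix}.$$

Give both nodes the same levels $\bar w\le\theta$. Let $X$ be a closed ball about the origin of radius at least $\sqrt6(\theta+\bar w)$. The flow is isometric, so the entropy is zero and $\Lambda=M=X$.

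We have $\Gamma\Gamma^\top=3I+2gg^\top$ with $g=(1,-1,1)$. Hence the solutions are parametrized by $z_0\in\mathbb C$ and $z\in\mathbb C^3$ with $g^\top z=0$:
$$\xi(t)=\operatorname{Re}\big(z_0g\,e^{3\mathrm it}+z\,e^{\sqrt3\,\mathrm it}\big),\qquad |x|^2=3|z_0|^2+|z_1|^2+|z_2|^2+|z_2-z_1|^2.$$

The two frequencies are rationally independent, so $\|y_i^x\|=|z_0|+|z_i|$. If both output norms are at most $\rho$, then
$$|x|^2\le3|z_0|^2+6(\rho-|z_0|)^2\le6\rho^2,$$
with equality for $z_0=0$ and $z_1=-z_2=\rho$.

Thus $\bigcap_iK_i(\{b\})$ has radius at most $\sqrt6(\theta+\bar w)$, with equality at $b=0$ by symmetry. Each set in (8) has diameter at most $2\sqrt6\,\bar w$. Consequently,

$$d_{\rm rx}(\theta,\bar w)=\sqrt6\,(\theta+\bar w).$$

At the noise bound used in [2], $\theta=\bar w=10^{-3}$, the limit is approximately $4.90\cdot10^{-3}$. For comparison, the choice $a_i=0$ and Jung's theorem give $2.44\cdot10^{-3}<d_*<3.21\cdot10^{-3}$.

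### B. The value of receivers

A target on a line satisfies $\dot x=v$, with $X=[-\ell,\ell]$. A bearing sensor and a range sensor measure
$$h_1(x)=\frac{x}{\sqrt{1+x^2}},\qquad h_2(x)=\sqrt{1+x^2}.$$
Let $\theta_i=\bar w_i=1/2$. The entropy is zero and $\Lambda=M=X$.

Since $K_1(\{0\})=X$ and $\pm\ell\in K_2(\{\ell\})$, we have $d_{\rm tx}=\ell$. Transmit-only nodes therefore do no better than the constant estimate $\chi=0$.

Now suppose $|h_i(x)-h_i(b)|\le1$ for both $i$. The range condition gives $\big||x|-|b|\big|\le2$. If $x$ and $b$ have opposite signs, the bearing condition gives $\min\{|x|,|b|\}\le1/\sqrt3$. In all cases $|x-b|\le2+2/\sqrt3$. This bounds both terms in (9), so

$$d_{\rm rx}<4,\qquad d_{\rm tx}=\ell\qquad\text{for every }\ell>0.$$

The bearing node's data can look like noise around $x=0$ even when the target is far away. Only the range node can tell it that these data are worth sending.

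## VIII. Conclusions

For plants evolving in a compact set, we determined the best accuracy of deterministic estimation schemes that become asymptotically silent under tolerated noise and recover uniformly from perturbations. The formulas separate the effects of noise, entropy and receivers. They also show that, except when the maximal invariant set is finite, an offset like that of space-regularization is necessary. The optimal accuracy at a prescribed positive rate and computationally efficient versions of the schemes are not addressed here.

## Appendix

### a) Proof of Proposition 7

Let $\kappa$ be the margin of the given scheme. Choose $\rho>0$ such that $u,u'\in M$ and $|u-u'|\le\rho$ imply

$$|y_i^u(s)-y_i^{u'}(s)|\le\kappa/2\quad\text{for all }i\text{ and }s\in[-L,0].\tag{13}$$

Write $V_b:=V_\rho(b)$. Let $\alpha$ be a finite Borel partition of $M$ into non-empty cells of diameter at most $\rho$. Define $\mathcal F_G$ as in Proposition 2, and put $\mathcal T:=\bigcap_G\mathcal F_G$.

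*Step 1: with positive probability, the remote past excludes no point of $B$.* Following the arguments of [16], [17], we find an invariant measure $\mu$ with

$$\int\min_{b\in B}\mu(V_b\mid\mathcal T)\,d\mu>0.\tag{14}$$

Let $\mathcal V:=\{M\setminus V_{\rho/2}(b):b\in B\}$. If $\mathcal V$ does not cover $M$, then $\bigcap_bV_b$ contains a non-empty relatively open set. By the definition of $M$, this set has positive measure for some invariant $\mu$, and (14) follows.

If $\mathcal V$ covers $M$, its entropy is positive. Take $\mu$ from Proposition 2.1 and suppose (14) fails. Then $M$ has a $\mathcal T$-measurable partition $\{P_b\}_{b\in B}$ with $\mu(V_b\mid\mathcal T)=0$ almost everywhere on $P_b$. Hence $\mu(P_b\cap V_b)=0$. By Proposition 2.2, this partition has entropy rate zero.

Reassign each point of the null set $\bigcup_b(P_b\cap V_b)$ to the first $b$ for which it lies outside $V_{\rho/2}(b)$. The resulting Borel partition is finer than $\mathcal V$ and still has entropy rate zero. This contradicts the choice of $\mu$ and proves (14).

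By reverse martingale convergence, (14) also holds with $\mathcal F_G$ in place of $\mathcal T$, for some integer $G\ge L$. Draw $u$ according to $\mu$ and set $A_k:=\alpha(\varphi_k(u))$. Martingale convergence and stationarity give $c_0>0$ such that, for all large integers $t$,

$$\mathbb E\Big[\min_{b\in B}\Pr\big(\varphi_t(u)\in V_b\mid A_0,\dots,A_{t-G}\big)\Big]\ge c_0.\tag{15}$$

*Step 2: a random tolerated noise.* Let $\mathcal P$ be the finite set of the following functions on $(-1,0]$, which we call pieces:

- the functions $s\mapsto p^j(s-l)$, for all $j$ and $l=0,\dots,L-1$;
- for each cell $A$, the output $(y_1^{u_A},\dots,y_N^{u_A})$ of one chosen point $u_A\in A$.

A piece is *admissible* for $A$ if, for all $u'\in A$ and all $i$, its $i$-th component is within $\theta_i+\kappa$ of $y_i^{u'}$ on $(-1,0]$. By (13), every cell has an admissible piece.

Given $u$, choose $\pi_k$ uniformly among the pieces admissible for $A_k$, independently for $k\in\mathbb N$. Set $\tilde y(k+s):=\pi_k(s)$ for $s\in(-1,0]$ with $k+s\ge0$. Every realization is then the data of the nominal solution from $u$, with noise bounded by $\theta_i+\kappa$. On any bounded interval there are only finitely many realizations, so events determined by the record are measurable.

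Let $E_t^j$ be the event that $\tilde y(t+\cdot)=p^j$ on $(-L,0]$. Let $\mathcal H_t:=(A_k,\pi_k)_{0\le k\le t-G}$.

If $\varphi_t(u)\in V_{b_j}$, then $p^j(\cdot-l)$ is admissible for $A_{t-l}$ for each $l<L$. This follows by applying (13) to $b_j$ and $\varphi_t(u)$, and again within the cell $A_{t-l}$. Also, given $A_0,\dots,A_{t-G}$, the pieces $\pi_0,\dots,\pi_{t-G}$ are independent of $u$. Since $G\ge L$, we obtain

$$\Pr(E_t^j\mid\mathcal H_t)\ge(\#\mathcal P)^{-L}\,\Pr\big(\varphi_t(u)\in V_{b_j}\mid A_0,\dots,A_{t-G}\big).\tag{16}$$

*Step 3: telling the signals apart costs a positive rate.* Let $O_t$ be the event that a packet is sent in $(t-G,t]$. Call $t\ge G$ *exceptional* if the data asserted in the proposition do not exist for this $t$.

Fix an exceptional $t$ and a value of $\mathcal H_t$. By causality, this value determines $\mathsf m_{t-G}$. If every $E_t^j\setminus O_t$ contained a realization with this value, those realizations would share the record $\mathsf m_t$, and $t$ would not be exceptional. So, for this value of $\mathcal H_t$, some $E_t^j$ is contained in $O_t$. By (15) and (16),
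$$\Pr(O_t)\ge c_0(\#\mathcal P)^{-L}$$
for all large exceptional $t$.

On the other hand, every realization satisfies
$$\frac1T\sum_{t=G}^T\mathbf 1_{O_t}\le\min\Big\{1,\frac{G\,J(T)}T\Big\}\longrightarrow0.$$
Dominated convergence gives $T^{-1}\sum_{t=G}^T\Pr(O_t)\to0$. The exceptional times therefore have density zero. ∎

### b) Lower bounds (Theorem 8, item 1)

Fix an integer $L\ge2$. For $x\in\Lambda$, $t\ge L$ and any data $\tilde y$,

$$|\tilde y_i(t+s)-y_i^x(s)|\le\bar w_i\ \ \forall i,\ \forall s\in(-L,0]\quad\Longrightarrow\quad|\chi(t)-x|\le d+\beta(L-1).\tag{17}$$

To see this, regard $\tilde y$ as the data of the nominal solution from $\varphi_{-t}(x)$, and apply (3) with $t'=t-L+1$.

By (1), it suffices to consider points $x_0,\dots,x_n$ in one of the intersections in (8)–(10). We will find a time $t$ and, for each $l$, data that satisfy the premise of (17) for $x_l$ and produce a record $\mathsf m_t$ independent of $l$. The estimate $\chi(t)$ is then common to all $l$, so
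$$\operatorname{rad}\{x_0,\dots,x_n\}\le d+\beta(L-1).$$
Letting $L\to\infty$ will give the result.

*Points in $\bigcap_iF_i(a_i)$.* Take $t=L$ and use $\tilde y_i=a_i(\cdot-t)$ on $[0,t]$ for all $l$.

*Points in $\bigcap_iK_i(B)$, class rx.* For each pair $(l,i)$, choose $b=b_{l,i}\in B$ with $\|y_i^{x_l}-y_i^b\|\le\theta_i+\bar w_i$. Let $p^{l,i}$ be the output of $b$ on $[-L,0]$, with its $i$-th component replaced by

$$\frac{\bar w_i\,y_i^b+\theta_i\,y_i^{x_l}}{\theta_i+\bar w_i}.\tag{18}$$

No replacement is made if the denominator is zero. This component is within $\theta_i$ of $y_i^b$ and within $\bar w_i$ of $y_i^{x_l}$.

Proposition 7 gives a time $t$ and data $\tilde y^{l,i}$ that share one record $\mathsf m_t$ and end with the signals $p^{l,i}$. By the rectangle property, the data $(\tilde y_1^{l,1},\dots,\tilde y_N^{l,N})$ produce the same record for each $l$. They satisfy the premise of (17) for $x_l$.

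*Points in $\bigcap_iZ_i$, class tx.* For each $i$ with $Z_i=K_i(B_i)$, construct $p^{0,i},\dots,p^{n,i}$ as above and apply Proposition 7 to $B_i$. A finite union of density-zero sets has density zero, so one time $t$ works for all these $i$.

In the $l$-th data, give each such node the signal $\tilde y_i^{l,i}$. Give each node with $Z_i=F_i(a_i)$ the signal $a_i(\cdot-t)$ on $[0,t]$. The packets of every node up to time $t$ are then independent of $l$, and the premise of (17) holds for $x_l$. ∎

### c) Accuracy analysis (Theorem 8, item 2)

Let $R_q$ be the supremum of $\operatorname{rad}\hat Z_k$ over all data and steps. We first show that

$$\limsup_{q\to\infty}R_q\le d_{\rm a}(\theta,\bar w).\tag{19}$$

We may assume that the left side is positive. By (1), along a sequence $q\to\infty$ there are points $x_0^q,\dots,x_n^q$ in a set $\hat Z_k$ whose radius tends to it. Pass to a subsequence along which:

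- the set $I$ of transmitting nodes is constant;
- $x_l^q\to x_l$, where $x_l\in\Lambda$ because $x_l^q\in X_q$;
- for $i\notin I$, the points $u_{l,i}^q$ that verify (7) converge to points $b_{l,i}\in M$.

Each dyadic $s\le0$ belongs to $S$ for all large $q$. We can therefore pass to the limit at these $s$, and extend the resulting inequalities to all $s\le0$ by continuity.

For $i\in I$, (6) gives $\operatorname{rad}\{y_i^{x_0}(s),\dots,y_i^{x_n}(s)\}\le\bar w_i$. Let $a_i(s)$ be the center of this set. Then $a_i$ is continuous and all $x_l$ lie in $F_i(a_i)$.

For $i\notin I$, (7) gives $\|y_i^{x_l}-y_i^{b_{l,i}}\|\le\theta_i+\bar w_i$. The points $u_{0,i}^q,\dots,u_{n,i}^q$ lie in one member of the cover. By both parts of Proposition 3, with entries repeated if necessary, $B_i:=\{b_{0,i},\dots,b_{n,i}\}$ is an entropy set. Thus all $x_l$ lie in $K_i(B_i)$. This proves (19) for class tx.

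In the rx scheme, either $I=\mathcal N$ or $I=\emptyset$. In the first case the limiting radius is at most $d_*$. In the second, all $N(n+1)$ points $u_{l,i}^q$ lie in the common proposal. Their limits form a single entropy set $B$, and all $x_l$ lie in $\bigcap_iK_i(B)$. This proves (19) for class rx.

Let $\bar f:=\max_{X\times\mathbb V}|f_p|$. By (19), $R_q+\kappa+\tau\bar f\le d$ for all large $q$. Fix such a $q$.

By Gronwall's inequality and uniform continuity, there is $\nu_0>0$ with the following property. If $\nu\le\nu_0$ on $[t_k-q,t_k]$, then $\bar x:=\varphi_q(x(t_k-q))\in X_q$ satisfies
$$|x(t_k)-\bar x|\le\kappa,\qquad|\tilde y_i(t_k+s)-y_i^{\bar x}(s)|\le\bar w_i+\kappa\quad\forall i,\ \forall s\in S.$$
Thus $\bar x$ satisfies (6) for transmitting nodes. A silent node has accepted its proposal, so (5) and the triangle inequality give (7). Hence $\bar x\in\hat Z_k$, and
$$|e(t)|\le R_q+\kappa+\tau\bar f\le d\quad\text{for }t\in[t_k,t_{k+1}).$$

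At all times, $|e|\le\Delta:=1+\operatorname{diam}X$. Therefore (3) holds with $\gamma(s)=\Delta s/\nu_0$, and with $\beta=\Delta$ on $[0,q+1)$ and $\beta=0$ afterwards. ∎

### d) Transmission analysis (Theorem 8, item 3)

Fix $q$, one predictor and $\varepsilon>0$. By Proposition 6, there is an integer $H\ge1$ such that the first $\ell$ steps of any cycle contain at most $\varepsilon\ell$ alarms whenever $\ell>H$.

Call a cycle *short* if it ends within $H$ steps. Let $n_s(T)$ be the number of short cycles completed by time $T$. There are at most $T/\tau$ steps and at most one unfinished cycle. The number of alarms up to time $T$ is therefore at most

$$\varepsilon T/\tau+H\,(n_s(T)+1).\tag{20}$$

Call a time *regular* if $|v|\le\bar v$ and $|w_i|\le\theta_i+\kappa$ for all $i$ at that time. Call step $k$ *good* if $\operatorname{dist}(x(k\tau),M)\le2\eta$ and all times in $[t_k-q,t_k+H]$ are regular. Recall that $t_k-q=k\tau$.

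By continuous dependence, we can choose $\eta,\bar v>0$ so small that every good step $k$ has a point $u\in M$ with
$$|\tilde y_i(t_k+s)-y_i^u(s)|\le\theta_i+2\kappa\quad\text{for all }i\text{ and }s\in[-q,H].$$

A cycle that starts at a good step is not short. Indeed, each of its epochs starts with a word that follows the orbit of $u$. During the first $H$ steps, whenever the proposal agrees with this word, all nodes accept it by (5). The word is therefore not deleted during these steps. Hence $n_s(T)$ is at most the number of steps up to time $T$ that are not good.

Next, there is an integer $K$ such that, for every $x\in X$,

$$\#\{0\le k<K:\operatorname{dist}(\varphi_{k\tau}(x),M)\ge\eta\}\le\varepsilon K/H.\tag{21}$$

Otherwise, a weak limit of empirical measures of longer and longer orbit segments would give mass at least $\varepsilon/H$ to the closed set $\{x\in X:\operatorname{dist}(x,M)\ge\eta\}$. This limit is $\varphi_\tau$-invariant and hence $\varphi_1$-invariant, which contradicts the definition of $M$.

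Decrease $\bar v$ so that, over any regular interval of length $K\tau$, a solution stays within $\eta$ of the nominal solution with the same starting point. Divide the steps into consecutive blocks of $K$. By (21), a block whose time interval is regular contains at most $\varepsilon K/H$ steps with $\operatorname{dist}(x(k\tau),M)>2\eta$.

Each unit interval counted by $Q(T)$ meets a bounded number of blocks and of windows $[t_k-q,t_k+H]$. The number of blocks and windows cut by the endpoint $T$ is also bounded. Consequently,
$$n_s(T)\le\frac{\varepsilon T}{H\tau}+C'(1+Q(T)),$$
where $C'$ does not depend on the solution or on $T$.

Substitute this into (20). In both schemes, $J(T)$ is at most $N$ times the resulting bound, so
$$J(T)\le\frac{2N\varepsilon}{\tau}\,T+C(1+Q(T)).$$
Taking $\varepsilon=\delta\tau/(2N)$ proves (11).

If $v=0$ and $|w_i|\le\theta_i+\kappa$ at all times, then $Q=0$ for every $\delta$. Hence $J(T)/T\to0$, and the scheme is asymptotically silent with tolerance $\theta$ and margin $\kappa=1/q$. ∎
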